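\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Scalar Proof of the Local Stability Conditions for a Class of TCP Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fluid models of the Transmission Control Protocol (TCP) show how fast a source may open its window without destabilizing the network. Prabhakar and Raina gave sufficient conditions for the local stability of a generalized TCP with intermediate or small drop-tail buffers, on any finite topology with heterogeneous constant delays. The conditions apply at an equilibrium where every source has a positive damping coefficient and every bottleneck has a drop probability strictly between zero and one. We give a short proof of these conditions, with the same constant $\pi/2$. An unstable mode would define a scalar analytic function that takes the value $-1$ in the closed right half-plane. The Cauchy--Schwarz inequality, a trigonometric inequality and the open mapping theorem rule this out. The proof needs no Nyquist criterion, no eigenvalue bounds and no rank assumption on the routes.
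\end{abstract}

\section{Introduction}
A TCP source learns of congestion one round-trip time after it sends a packet, and it may oscillate if it reacts too strongly. Sources know little about each other's routes and delays. Hence, the stability conditions most useful for design are those that constrain each source separately.

In \cite{JT}, the authors found such conditions for the primal algorithm of \cite{KMT} with equal round-trip times, and conjectured an extension to unequal ones. In continuous time, the extension was proved with a smaller constant in \cite{Mas}, and with the constant $\pi/2$ by Vinnicombe \cite{V1}, who treated TCP-like sources in \cite{V2}. The discrete-time problem was studied in \cite{TY}. In \cite{PR}, Prabhakar and Raina applied the method of \cite{V2} to general window increase and decrease functions, with intermediate and small drop-tail buffers. Their main result covers any number of bottleneck links.

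The simplest earlier proof known to us is Vinnicombe's (see also \cite{Kelly}). It has four ingredients. A matrix lemma places the eigenvalues of the symmetrized return ratio in a multiple of the convex hull of zero and the sources' frequency responses. A spectral radius estimate bounds that multiple. A study of the frequency response curves shows where their convex hull meets the real axis. Finally, the generalized Nyquist criterion \cite{DW}, in a version valid for non-rational transfer matrices, turns information about the eigenvalue loci into stability.

We prove the main result of \cite{PR}, under its hypothesis that each source has positive damping at the equilibrium, without studying a matrix. The idea is to suppose that an unstable mode exists, to \emph{hold its amplitudes fixed}, and to vary only the complex frequency. This leaves one scalar analytic function, for which an extremal argument replaces the count of encirclements. The use of a quadratic form on the imaginary axis comes from \cite{V1,V2}. So does the geometric fact expressed by \eqref{line} below, which we prove in full. Testing a matrix function on a fixed vector is a classical device in the theory of positive-real matrices \cite{AV}, and related half-plane tests for networks appear in \cite{LV,PM}. Our contribution is the shorter argument; the stability conditions are not new.

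Section II sets out the model and its linearization. Section III states and proves the result. Section IV specializes it to the topologies and TCP variants of \cite{PR}, and Section V summarizes what has been simplified.

\section{Models}
We use the model of \cite{PR}. There are finite sets $S$ of sources and $L$ of bottleneck links, and source $j$ uses the nonempty set of links $R_j\subset L$. Its round-trip time is $T_j>0$, and its forward delay to $l\in R_j$ is $T_{jl}\in[0,T_j]$. Its window $w_j$ rises by $i_j$ per acknowledgment and falls by $d_j$ per loss. We regard $i_j$ and $d_j$ as positive, continuously differentiable functions of the sending rate $x_j=w_j/T_j$. The rates obey
\begin{equation}\label{fluid}
T_j\dot x_j(t)=x_j(t-T_j)\Bigl(i_j(x_j(t))\bigl(1-q_j(t)\bigr)-d_j(x_j(t))\,q_j(t)\Bigr),
\end{equation}
where the loss probability on route $j$ and the load on link $l$ are
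\begin{equation}\label{loss}
q_j(t)=1-\prod_{l\in R_j}\Bigl(1-p_l\bigl(y_l(t-T_j+T_{jl})\bigr)\Bigr),
\qquad
y_l(t)=\sum_{j:\,l\in R_j}x_j(t-T_{jl}).
\end{equation}
A link with capacity $C_l$ and buffer size $B_l$ drops packets with probability
\begin{equation}\label{drop}
p_l(y)=\Bigl(1-\frac{C_l}{y}\Bigr)^{+}\quad\text{(intermediate buffer)},
\qquad
p_l(y)=\Bigl(\frac{My}{C_l}\Bigr)^{B_l/M}\quad\text{(small buffer)}.
\end{equation}
Here $M$ is the mean burst size, and $M=1$ corresponds to smooth traffic.

Fix an equilibrium, marked by stars, with all $x_j^*>0$ and with $0<p_l^*<1$ at every bottleneck. Then $p_l$ is smooth near $y_l^*$, and
\begin{equation}\label{equil}
i_j^*(1-q_j^*)=d_j^*q_j^*,\qquad\text{equivalently}\qquad (i_j^*+d_j^*)(1-q_j^*)=d_j^*.
\end{equation}
With primes denoting derivatives at the equilibrium, put
\begin{equation}\label{coef}
a_j=x_j^*\bigl(q_j^*d_j'-(1-q_j^*)i_j'\bigr),
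\qquad
b_l=\frac{y_l^*p_l'}{1-p_l^*}>0.
\end{equation}
The damping coefficient $a_j$ is the same as in \cite{PR}.

Write $x_j(t)=x_j^*(1+u_j(t))$ and $y_l(t)=y_l^*(1+v_l(t))$. To first order, \eqref{loss} gives
\[
q_j(t)-q_j^*=(1-q_j^*)\sum_{l\in R_j}b_lv_l(t-T_j+T_{jl}).
\]
The bracket in \eqref{fluid} vanishes at equilibrium, so the perturbation of $x_j(t-T_j)$ makes no first-order contribution. Using \eqref{equil}, we obtain the linearized equations
\begin{align}
T_j\dot u_j(t)&=-a_ju_j(t)-d_j^*\sum_{l\in R_j}b_lv_l(t-T_j+T_{jl}),\label{source}\\
y_l^*v_l(t)&=\sum_{j:\,l\in R_j}x_j^*u_j(t-T_{jl}).\label{link}
\end{align}

Like the earlier proofs, we rely on the principle of linearized stability \cite[Ch.~VII]{DGVW}: an equilibrium of a continuously differentiable retarded equation with finitely many constant delays is locally exponentially stable if the linearization has no nonzero complex solution $e^{st}u$ with $\re s\ge0$. The only other result we quote is the open mapping theorem: a nonconstant analytic function on a connected open set maps open sets to open sets. Since $i$ and $j$ are in use, we write $\iota=\sqrt{-1}$.

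\section{Networks with Any Number of Bottleneck Links}
\begin{theorem}\label{main}
Consider an equilibrium as in Section II, with $a_j>0$ for all $j\in S$. It is locally exponentially stable if
\begin{equation}\label{gain}
K:=\max_{j\in S}\ d_j^*\sum_{l\in R_j}b_l<\frac{\pi}{2}.
\end{equation}
In particular, it is locally exponentially stable in each of the following cases.
\begin{enumerate}
\item The buffers are intermediate and, with $N_j=|R_j|$,
\begin{equation}\label{inter}
\frac{i_j^*(1-q_j^*)}{q_j^*}<\frac{\pi}{2N_j}\qquad\text{for all } j\in S.
\end{equation}
\item The buffers are small, their sizes are at most $B$, and
\begin{equation}\label{small}
i_j^*<\frac{\pi M}{2B}\qquad\text{for all } j\in S.
\end{equation}
\end{enumerate}
\end{theorem}

Conditions \eqref{inter} and \eqref{small} are those of \cite{PR}, where they are also written with $i_j(w_j(t))$ in place of $i_j^*$. We need them only at the equilibrium.

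\subsection{An inequality for one source}
We first show that, for $a>0$ and $\theta\ge0$,
\begin{equation}\label{line}
z=\frac{e^{-\iota\theta}}{a+\iota\theta}
\qquad\text{satisfies}\qquad
\frac{\pi}{2}\re z-\im z\ge-1.
\end{equation}
We have $z=e^{-\iota\psi}/r$, where $r=|a+\iota\theta|$ and $\psi=\theta+\arctan(\theta/a)\in[0,r+\frac\pi2]$. The claim is therefore that $r+\sin\psi+\frac\pi2\cos\psi\ge0$. This is clear if $\psi\le\frac\pi2$. Otherwise put $t=\psi-\pi>-\frac\pi2$. Since $r\ge t+\frac\pi2$,
\[
r+\sin\psi+\tfrac\pi2\cos\psi\ \ge\ (t-\sin t)+\tfrac\pi2(1-\cos t).
\]
For $t\ge0$, both terms on the right are nonnegative. For $-\frac\pi2<t<0$, we have $\tan t\le t$, that is, $\sin t\le t\cos t$. The right side is then at least $(t+\frac\pi2)(1-\cos t)\ge0$. This proves \eqref{line}. By conjugation, \eqref{line} holds for $\theta\le0$ with $+\im z$ in place of $-\im z$.

\subsection{Condition \eqref{gain} implies stability}
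Suppose that $u_je^{s_0t}$, $v_le^{s_0t}$ is a nonzero solution of \eqref{source}--\eqref{link} with $\re s_0\ge0$. Keep the numbers $v_l$ fixed and define
\begin{equation}\label{F}
V_j(s)=\sum_{l\in R_j}b_lv_le^{sT_{jl}},\qquad
W_j(s)=\sum_{l\in R_j}b_l\bar v_le^{-sT_{jl}},\qquad
F(s)=\sum_{j\in S}x_j^*d_j^*\,\frac{e^{-sT_j}}{a_j+sT_j}\,V_j(s)W_j(s).
\end{equation}

\emph{Step 1: $F$ takes the value $-1$.} Equation \eqref{source} says that $u_j=-d_j^*e^{-s_0T_j}V_j(s_0)/(a_j+s_0T_j)$. Hence some $v_l$ is nonzero, and we may scale the solution so that $\sum_l y_l^*b_l|v_l|^2=1$. Multiplying \eqref{link} at $t=0$ by $b_l\bar v_l$ and summing over $l$ gives
\[
1=\sum_{j\in S}x_j^*u_jW_j(s_0)=-F(s_0).
\]

\emph{Step 2: every real value of $F$ on the imaginary axis exceeds $-1$.} For real $\omega$, $W_j(\iota\omega)$ is the conjugate of $V_j(\iota\omega)$. Thus
\[
F(\iota\omega)=\sum_{j\in S}c_j\,\frac{e^{-\iota\omega T_j}}{a_j+\iota\omega T_j},
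\qquad c_j=x_j^*d_j^*|V_j(\iota\omega)|^2\ge0.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{j\in S}c_j\le\sum_{j\in S}x_j^*d_j^*\Bigl(\sum_{l\in R_j}b_l\Bigr)\Bigl(\sum_{l\in R_j}b_l|v_l|^2\Bigr)
\le K\sum_{l\in L}y_l^*b_l|v_l|^2=K.
\]
The numbers $\theta=\omega T_j$ all have the same sign, so we can add the inequalities \eqref{line} with weights $c_j$. If $F(\iota\omega)$ is real, the imaginary parts cancel, and we get $\frac\pi2F(\iota\omega)\ge-K>-\frac\pi2$.

\emph{Step 3: these facts are incompatible.} Since $a_j>0$, $F$ is analytic on a neighborhood of the half-plane $\re s\ge0$. In that half-plane $e^{-sT_j}V_j(s)$ and $W_j(s)$ are bounded, because $0\le T_{jl}\le T_j$, so $F(s)\to0$ as $|s|\to\infty$. By Step 1, $F$ is therefore nonconstant, and
\[
Z=\{s:\ \re s\ge0,\ F(s)\in(-\infty,-1]\}
\]
is compact and nonempty. Choose $s_1\in Z$ at which the real number $F(s_1)$ is least. By Step 2, $\re s_1>0$. By the open mapping theorem, $F$ takes the value $F(s_1)-\varepsilon$ in $\re s>0$ for some $\varepsilon>0$, contrary to the choice of $s_1$.

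Hence no such solution exists, and the equilibrium is locally exponentially stable. It remains to check \eqref{gain} in the two buffer regimes.

\subsection{Intermediate drop-tail buffers}
Near the equilibrium $1-p_l(y)=C_l/y$, so $b_l=1$. By \eqref{equil},
\[
d_j^*\sum_{l\in R_j}b_l=N_j\,\frac{i_j^*(1-q_j^*)}{q_j^*}.
\]
Thus \eqref{inter} is exactly \eqref{gain}.

\subsection{Small drop-tail buffers}
Here $y_l^*p_l'=(B_l/M)p_l^*$. Expanding a product gives
\[
\sum_{l\in R_j}b_l\le\frac BM\sum_{l\in R_j}\frac{p_l^*}{1-p_l^*}
\le\frac BM\Biggl(\prod_{l\in R_j}\Bigl(1+\frac{p_l^*}{1-p_l^*}\Bigr)-1\Biggr)
=\frac BM\,\frac{q_j^*}{1-q_j^*}.
\]
By \eqref{equil}, $d_j^*\sum_{l\in R_j}b_l\le Bi_j^*/M$. Thus \eqref{small} implies \eqref{gain}, for both smooth and bursty traffic. This completes the proof of Theorem~\ref{main}.\hfill$\blacksquare$

\section{Particular Topologies and TCP Variants}
With intermediate buffers, a single bottleneck has $N_j=1$ and the bound in \eqref{inter} is $\pi/2$. Two edge routers feeding a core router have $N_j=2$ and the bound is $\pi/4$. For two links in tandem, \cite{PR} models only the link of lower capacity as a bottleneck, which is again the case $N_j=1$. If both links are kept as bottlenecks, Theorem~\ref{main} applies with $N_j=2$, since we have not used the full row rank assumption of \cite{PR}. With small buffers, \eqref{small} is the same for all topologies.

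The three variants in \cite{PR} have the form $i_j=\alpha w_j^{k-1}$ and $d_j=\beta w_j$ with $\alpha,\beta>0$. TCP Reno has $k=0$ and $\alpha=1$, Compound TCP has the default value $k=3/4$, and Scalable TCP has $k=1$. From \eqref{equil} and \eqref{coef},
\[
a_j=q_j^*d_j^*-(k-1)(1-q_j^*)i_j^*=(2-k)q_j^*d_j^*>0.
\]
Hence Theorem~\ref{main} applies to any mixture of these variants. Substituting $i_j^*=\alpha(w_j^*)^{k-1}$ in \eqref{inter} and \eqref{small}, with $M=1$, gives the conditions tabulated in \cite{PR}.

The hypothesis $a_j>0$ cannot be weakened to $a_j\ge0$ in general. Let two sources with the same constant increment and decrement share one link, so that $a_1=a_2=0$. Scaling both constants down leaves the equilibrium load unchanged and makes \eqref{gain} hold. However, every division of that load between the sources is an equilibrium, so none is asymptotically stable.

\section{Contributions}
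We proved the local stability conditions of \cite{PR} for positively damped sources, any finite topology and heterogeneous constant delays. Of the four ingredients of the earlier argument, the matrix lemma and the spectral radius estimate have become one use of the Cauchy--Schwarz inequality. The convex hull bound has been reduced to the comparison of $t$ with $\sin t$ and $\tan t$. The generalized Nyquist criterion is no longer needed. In its place, Step 3 minimizes one function over a compact set, with no eigenvalue loci, determinants, winding numbers or continuation of roots.

\subsection{Avenues for further research}
The proof gives no estimate of the region of attraction. It also does not address an intermediate buffer loaded exactly to capacity, where \eqref{drop} has no linearization. Both questions call for a nonlinear analysis.

\end{document}
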